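\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\nc}{{\sf nc}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Aggregation in Adaptive Social Learning:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In adaptive social learning, the accuracy that a network reaches in steady state depends on how its agents weight one another. Hu, Bordignon, Vlaski, and Sayed bounded the error exponent in terms of the exponents of the isolated agents, and identified the Perron eigenvectors that attain the upper bound. This paper gives a short proof of their result, starting from the learning recursion. It first derives the error exponent from dominated convergence and one application of H\"older's inequality, with no large-deviation theorem, Legendre transform, or change of measure. It then obtains the bounds from two inclusions between events, and the optimal and near-optimal eigenvectors from a single identity. An example shows that the maximum in their statement cannot be replaced by a supremum.
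\end{abstract}

\section{Introduction}
In social learning, agents linked by a graph try to decide which of several hypotheses explains their streaming data. Each agent revises its belief using its latest observation and pools the result with the beliefs of its neighbors. The adaptive social learning (ASL) strategy of \cite{ASL} discounts old evidence by means of a step-size $\delta$, so that the network can follow a changing environment. The price is an error probability that stays positive in steady state. This probability is exponentially small in $1/\delta$, and its exponent depends on the pooling weights only through the Perron eigenvector of the combination matrix.

Hu, Bordignon, Vlaski, and Sayed \cite{Hu} asked which eigenvector is best when the agents' likelihood models may be inaccurate. They showed that, against each wrong hypothesis, the network exponent lies between the smallest of the single-agent exponents and their sum. Their main theorem determines when the resulting upper bound is attained, and by which eigenvectors. Our aim is to prove this theorem, and the results on which it rests, by elementary means.

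\emph{Related works:} The proof in \cite{Hu} has three layers. The formula for the exponent is obtained by referring to the analysis in \cite{ASL}, which builds on the theory of adaptive distributed detection \cite{Matta1,Matta2}. That theory finds the limit of a normalized logarithmic moment generating function (LMGF), applies the G\"artner--Ellis theorem, and studies the resulting Legendre transform; see \cite[Th.~2]{Matta2}. Next, a six-part lemma collects smoothness and convexity properties of the LMGFs. Finally, separate arguments give the bounds, the sufficiency of the optimality conditions, and their necessity. A textbook treatment of ASL is available in \cite{Book}, and the design problem for non-adaptive learning is studied in \cite{HuKayaalp}.

Large deviations of weighted sums are also a classical topic in probability \cite{Book72,Kiesel}, and the inequalities that we use are old. The upper estimate on the error probability is the Chernoff bound \cite{Chernoff}. The lower estimate is a variant of the Paley--Zygmund argument \cite{PZ}, which has been applied to exponential moments before; see, e.g., \cite{ZhangZhou}.

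\emph{Contributions:} We simplify each layer. First, the exponent follows from one inequality among three values of a moment generating function. The same lemma handles the network and every type of isolated agent, and it needs no rate of convergence for the powers of the combination matrix. Second, the monotonicity of power means \cite{HLP} replaces the list of analytic properties. Third, the two bounds reduce to the remark that a sum is nonpositive if all its terms are, and only if at least one of them is. For the optimal eigenvectors we keep the idea of \cite{Hu}, which is to minimize all single-agent terms at once, but we express it as one identity that gives sufficiency, necessity, and near-optimality together. No result of \cite{Hu,ASL,Matta1,Matta2} is used in the proofs.

\section{Problem setting}
\subsection{Background}
\textbf{Network model:} The agents form the set $\cN=\{1,\dots,N\}$. Agent $k$ gives weight $a_{\ell k}\geq0$ to agent $\ell$, and each column of $A=[a_{\ell k}]$ sums to one.

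\begin{assumption}[\textbf{Strong connectivity}]\label{as:net}
The graph of positive weights is strongly connected and has a self-loop.
\end{assumption}
\noindent By the Perron--Frobenius theorem \cite[Sec.~8.5]{Horn}, there is then a unique probability vector $\pi$ with $A\pi=\pi$, and
\begin{equation}\label{eq:PF}
\lim_{m\to\infty}[A^m]_{\ell k}=\pi_\ell>0,\quad\forall \ell,k\in\cN.
\end{equation}

\textbf{Observation model:} At time $i\geq1$, agent $k$ observes $\bm{\xi}_{k,i}\sim f_k$, independently over agents and time. It holds a likelihood $L_k(\cdot|\theta)$ for each $\theta$ in a finite set $\Theta$, whose true element is $\theta_1$. The functions $f_k$ and $L_k(\cdot|\theta)$ are probability densities or mass functions that are positive on the same set, and $f_k$ need not be one of the likelihoods.

\begin{assumption}[\textbf{Finite KL divergences}]\label{as:KL}
The Kullback--Leibler divergence $D_{\rm KL}(f_k\|L_k(\cdot|\theta))$ is finite for all $k$ and $\theta$.
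\end{assumption}
\noindent The log-likelihood ratios are therefore integrable, and we set
\begin{equation}
\bm{x}_{k,i}(\theta)\triangleq\log\frac{L_k(\bm{\xi}_{k,i}|\theta_1)}{L_k(\bm{\xi}_{k,i}|\theta)},\qquad d_k(\theta)\triangleq\E[\bm{x}_{k,i}(\theta)].
\end{equation}
As in \cite{Hu}, statements about exponents are made under one more condition.

\begin{assumption}[\textbf{Finite LMGFs}]\label{as:mgf}
$\E[e^{t\bm{x}_{k,i}(\theta)}]<\infty$ for all $t\in\mathbb{R}$, $k\in\cN$, and $\theta\in\Theta$.
\end{assumption}

\subsection{Adaptive social learning strategy}
Starting from positive beliefs, the ASL strategy computes
\begin{equation}
\bm{\mu}_{k,i}(\theta)\propto\prod_{\ell=1}^N\Big[\bm{\mu}_{\ell,i-1}^{1-\delta}(\theta)\,L_\ell^{\delta}(\bm{\xi}_{\ell,i}|\theta)\Big]^{a_{\ell k}}
\end{equation}
with $0<\delta<1$. Thus $\bm{\lambda}_{k,i}(\theta)\triangleq\log[\bm{\mu}_{k,i}(\theta_1)/\bm{\mu}_{k,i}(\theta)]$ satisfies
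\begin{equation}
\bm{\lambda}_{k,i}(\theta)=\sum_{\ell=1}^N a_{\ell k}\big[(1-\delta)\bm{\lambda}_{\ell,i-1}(\theta)+\delta\bm{x}_{\ell,i}(\theta)\big].
\end{equation}
Unrolling this recursion and reversing the order of the observations shows that, as $i\to\infty$, $\bm{\lambda}_{k,i}(\theta)$ converges in distribution to
\begin{equation}\label{eq:steady}
\widetilde{\bm{\lambda}}_{k}(\theta)\triangleq\delta\sum_{\ell=1}^N\sum_{m=0}^\infty(1-\delta)^m[A^{m+1}]_{\ell k}\,\bm{x}_{\ell,m+1}(\theta).
\end{equation}
The series converges absolutely almost surely, since the absolute values of its terms have summable means. The steady-state error probability is defined by
\begin{equation}
p_k\triangleq\Prob\big[\exists\theta\neq\theta_1:\widetilde{\bm{\lambda}}_k(\theta)\leq0\big].
\end{equation}

\subsection{Steady-state learning performance}
A probability $p$ that depends on $\delta$ has \emph{exponent} $\Phi$ if $\delta\log p\to-\Phi$ as $\delta\to0$. To a random variable $\bm{x}$ with finite LMGF $\Lambda(t)=\log\E[e^{t\bm{x}}]$ we attach the function
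\begin{equation}\label{eq:phi}
\phi(t)\triangleq\int_0^t\frac{\Lambda(\tau)}{\tau}\,d\tau=\int_0^\infty\Lambda(te^{-u})\,du.
\end{equation}
The first integrand extends continuously to $\tau=0$, with value $\Lambda'(0)=\E[\bm{x}]$. Let $\phi_k(t;\theta)$ be the function attached to $\bm{x}_{k,i}(\theta)$. By independence, the function attached to $\sum_k w_k\bm{x}_{k,i}(\theta)$ is $\sum_k\phi_k(w_kt;\theta)$. Define
\begin{align}
\Phi(\pi,\theta)&\triangleq-\inf_{t\in\mathbb{R}}\sum_{k=1}^N\phi_k(\pi_kt;\theta),\label{eq:Phi}\\
\Phi(\pi)&\triangleq\min_{\theta\neq\theta_1}\Phi(\pi,\theta).
\end{align}
The feasible set $\Pi$ consists of the positive probability vectors $\pi$ for which
\begin{equation}\label{eq:feasible}
{\sf m_{ave}}(\pi,\theta)\triangleq\sum_{k=1}^N\pi_kd_k(\theta)>0,\quad\forall\theta\neq\theta_1.
\end{equation}

\begin{theorem}[\textbf{Steady-state performance} \cite{ASL,Hu}]\label{th:exp}
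Let Assumptions \ref{as:net} and \ref{as:KL} hold, and let $k\in\cN$.
\begin{enumerate}
\item[i)] As $\delta\to0$, $\widetilde{\bm{\lambda}}_k(\theta)\to{\sf m_{ave}}(\pi,\theta)$ in probability for each $\theta$. In particular, $p_k\to0$ if $\pi\in\Pi$.
\item[ii)] If $\pi\in\Pi$ and Assumption \ref{as:mgf} holds, then $\Prob[\widetilde{\bm{\lambda}}_k(\theta)\leq0]$ has exponent $\Phi(\pi,\theta)$ for each $\theta\neq\theta_1$, and $p_k$ has exponent $\Phi(\pi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

\section{Maximizing error exponent}
We now turn to the maximization of $\Phi(\pi)$ over $\pi\in\Pi$, under Assumptions \ref{as:net}--\ref{as:mgf}.

\subsection{Preliminary definitions}
For each $\theta\neq\theta_1$, the agents are divided into the three classes introduced in \cite{Hu}. The \emph{uninformative} agents $\cN^U(\theta)$ have $\bm{x}_{k,i}(\theta)=0$ almost surely. The \emph{informative} agents $\cN^I(\theta)$ have $d_k(\theta)>0$. The remaining agents are \emph{conflicting} and form the set $\cN^C(\theta)$.

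An agent that does not cooperate has the steady-state log-belief ratio $\delta\sum_{m\geq0}(1-\delta)^m\bm{x}_{k,m+1}(\theta)$. Let $\Phi_k^\nc(\theta)$ be the exponent of the probability that this variable is nonpositive. Lemma \ref{le:exp} in Appendix \ref{app:lemmas}, applied to one agent with unit weights, gives
\begin{equation}\label{eq:nc}
\Phi_k^\nc(\theta)=-\min_{t\leq0}\phi_k(t;\theta).
\end{equation}
If $k\notin\cN^U(\theta)$, then by Lemma \ref{le:crit} the minimum is attained at a unique point $t_k^\nc(\theta)$, called the \emph{critical value}. It is the negative zero of the agent's LMGF if the agent is informative, and it is $0$ if the agent is conflicting. Finally, put
\begin{equation}
\Phi_\Sigma^\nc(\theta)\triangleq\sum_{k=1}^N\Phi_k^\nc(\theta),
\end{equation}
and let $\theta^\dagger$ be any minimizer of $\Phi_\Sigma^\nc(\theta)$ over $\theta\neq\theta_1$. We do not require it to be unique.

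\subsection{General results}
\begin{theorem}[\textbf{Benefit of cooperation} \cite{Hu}]\label{th:bound}
For all $\pi\in\Pi$ and $\theta\neq\theta_1$,
\begin{equation}\label{eq:bound}
\min_{k\in\cN}\Phi_k^\nc(\theta)\leq\Phi(\pi,\theta)\leq\Phi_\Sigma^\nc(\theta).
\end{equation}
Consequently,
\begin{equation}\label{eq:bound2}
\min_{\theta\neq\theta_1}\min_{k\in\cN}\Phi_k^\nc(\theta)\leq\Phi(\pi)\leq\Phi_\Sigma^\nc(\theta^\dagger).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:bound}.
\end{proof}

Equality in the upper bound is governed by two conditions. The hypothesis $\theta^\dagger$ should be the hardest one for the network, and the centralities should be proportional to the critical values:
\begin{align}
\Pi_1\triangleq\big\{\pi\in\Pi:\ &\Phi(\pi)=\Phi(\pi,\theta^\dagger)\big\},\\
\Pi_2\triangleq\big\{\pi\in\Pi:\ &\text{there is }\alpha>0\text{ such that}\nonumber\\
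&\pi_k=\alpha|t_k^\nc(\theta^\dagger)|,\ \forall k\notin\cN^U(\theta^\dagger)\big\}.\label{eq:Pi2}
\end{align}
When $\cN^C(\theta^\dagger)\neq\emptyset$ and $\epsilon>0$, let $t_\epsilon$ be the smallest $t<0$ such that
\begin{equation}\label{eq:teps}
\phi_k(t;\theta^\dagger)\leq\frac{\epsilon}{|\cN^C(\theta^\dagger)|},\quad\forall k\in\cN^C(\theta^\dagger).
\end{equation}
It exists because these functions are continuous, vanish at $0$, and tend to $+\infty$ as $t\to-\infty$ (Lemma \ref{le:crit}). Define $\Pi_2(\epsilon)$ as in \eqref{eq:Pi2}, with $t_\epsilon$ in place of the critical value of each conflicting agent.

The next statement is the main result of \cite[Sec.~III-B]{Hu}, where it appears as two theorems. The constant that normalizes the candidate eigenvectors there is absorbed here into $\alpha$.

\begin{theorem}[\textbf{Optimal and $\epsilon$-optimal Perron eigenvectors} \cite{Hu}]\label{th:main}
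Let $\pi\in\Pi$.
\begin{enumerate}
\item[i)] If $\cN^C(\theta^\dagger)=\emptyset$, then
\begin{equation}
\Phi(\pi)=\Phi_\Sigma^\nc(\theta^\dagger)\iff\pi\in\Pi_1\cap\Pi_2.
\end{equation}
Hence, if $\Pi_1\cap\Pi_2$ is nonempty, it is the set of all optimal eigenvectors and the maximum exponent is $\Phi_\Sigma^\nc(\theta^\dagger)$. If it is empty, the maximum exponent, whenever it exists, is strictly smaller.
\item[ii)] If $\cN^C(\theta^\dagger)\neq\emptyset$, then $\Phi(\pi)<\Phi_\Sigma^\nc(\theta^\dagger)$. Moreover, for every $\epsilon>0$,
\begin{equation}
\pi\in\Pi_1\cap\Pi_2(\epsilon)\implies\Phi(\pi)\geq\Phi_\Sigma^\nc(\theta^\dagger)-\epsilon.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The existence of the maximum is implicit in \cite{Hu}. The following example shows that the strict inequality in part i) would be false for the supremum.

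\emph{Example:} Take three agents with standard Gaussian observations and unit-variance Gaussian likelihoods. Let the likelihood means of the three agents be $(1,1,1)$ under $\theta_1$, $(3,3,1)$ under $\theta_2$, and $(5,-3,-1)$ under $\theta_3$. A likelihood mean $b$ yields a Gaussian log-likelihood ratio with mean $(b^2-1)/2$ and variance $(b-1)^2$. A Gaussian variable with mean $d\geq0$ and variance $\rho>0$ has $\phi(t)=dt+\rho t^2/4$, with minimum $-d^2/\rho$ at $t=-2d/\rho$. Therefore $\Phi_\Sigma^\nc(\theta_2)=4+4+0$ and $\Phi_\Sigma^\nc(\theta_3)=9+1+0$. It follows that $\theta^\dagger=\theta_2$, that $\cN^C(\theta^\dagger)=\emptyset$, and that $\Pi_2$ is given by $\pi_1=\pi_2$. On this set, $\Phi(\pi,\theta_2)=8$ and
\begin{equation}
\Phi(\pi,\theta_3)=\frac{64\pi_1^2}{8\pi_1^2+\pi_3^2}<8.
\end{equation}
Thus $\Pi_1\cap\Pi_2=\emptyset$, although $\Phi(\pi)\to8=\Phi_\Sigma^\nc(\theta^\dagger)$ as $\pi_3\to0$ within $\Pi_2$. \qed

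\subsection{Special cases}
The explicit optimal eigenvectors found in \cite{Hu} have a common explanation. Suppose that each wrong hypothesis has an informative agent and no conflicting agent. Suppose also that there are $c_k>0$ such that, for each $\theta\neq\theta_1$, the critical values of the informative agents are proportional to $c_k$. Then the probability vector proportional to $(c_k)$ is feasible. By identity \eqref{eq:gap} below, it attains the upper bound in \eqref{eq:bound} for every $\theta$, so it is optimal.

For identical agents we can take $c_k=1$. The same choice works for accurate models, $f_k=L_k(\cdot|\theta_1)$, because then $\E[e^{-\bm{x}_{k,i}(\theta)}]=1$. For shift-in-mean Gaussian likelihoods of variance $\sigma_k^2$, observed through additional zero-mean Gaussian noise of variance $\varepsilon_k\sigma_k^2$, the variance of $\bm{x}_{k,i}(\theta)$ is $2(1+\varepsilon_k)d_k(\theta)$. This gives $c_k=1/(1+\varepsilon_k)$.

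\section{Concluding Remarks}
The steady-state results of \cite{Hu} follow from the limit \eqref{eq:PF}, dominated convergence, and the inequalities of Jensen and H\"older. A general large-deviation principle is unnecessary because each error event is a half-line, whose probability can be compared directly with the moment generating function. The method identifies only the leading exponent. It does not give the sub-exponential factors studied in \cite{Matta2}, and we have not addressed the separate approximation of the adaptation time in \cite[Sec.~IV]{Hu}.

\appendices

\section{Two lemmas for the proofs}\label{app:lemmas}
We fix $\theta\neq\theta_1$ and omit it from the notation where no confusion can arise. Call a random variable \emph{two-signed} if it is positive with positive probability and negative with positive probability. If $k\notin\cN^U$, then $\bm{x}_{k,i}$ is two-signed. Indeed, the two likelihoods differ and both integrate to one, so each exceeds the other on a set of positive measure, and $f_k$ is positive on these sets. By independence, a combination $\sum_k w_k\bm{x}_{k,i}$ with positive coefficients is also two-signed, unless all its agents are uninformative.

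\begin{lemma}[\textbf{Critical value}]\label{le:crit}
Let $\bm{x}$ be two-signed with finite LMGF $\Lambda$. Then the function $\phi$ in \eqref{eq:phi} tends to $+\infty$ as $t\to-\infty$ and has a unique minimizer $t^*$ on $(-\infty,0]$. If $\E[\bm{x}]>0$, then $t^*$ is the only negative zero of $\Lambda$. Otherwise $t^*=0$. In both cases $\Lambda(t^*)=0$.
\end{lemma}
\begin{proof}
The continuous function $\phi'(t)=\Lambda(t)/t$ is the logarithm of the power mean of order $t$ of $e^{\bm{x}}$. It is strictly increasing on $(-\infty,0]$: for $t<0$ and $r>1$, Jensen's inequality gives $\Lambda(rt)>r\Lambda(t)$, that is, $\phi'(rt)<\phi'(t)$. It is negative for large negative $t$, since $\Prob[\bm{x}<0]>0$ makes $\Lambda(t)$ positive there. Together with $\phi'(0)=\E[\bm{x}]$, these two facts give all the claims.
\end{proof}

\begin{lemma}[\textbf{Exponent of a discounted sum}]\label{le:exp}
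Let $\cK\subseteq\cN$ be nonempty. For $\ell\in\cK$, let the weights $w_{\ell,m}\in[0,1]$ converge to $w_\ell>0$ as $m\to\infty$, and put
\begin{equation}
\bm{s}_\delta\triangleq\sum_{\ell\in\cK}\sum_{m=0}^\infty(1-\delta)^m w_{\ell,m}\,\bm{x}_{\ell,m+1}.
\end{equation}
Under Assumption \ref{as:mgf},
\begin{equation}\label{eq:lemma}
\lim_{\delta\to0}\delta\log\Prob[\bm{s}_\delta\leq0]=\min_{t\leq0}\sum_{\ell\in\cK}\phi_\ell(w_\ell t).
\end{equation}
\end{lemma}
\begin{proof}
If $\cK\subseteq\cN^U$, both sides are zero. Otherwise $\bm{x}=\sum_{\ell\in\cK}w_\ell\bm{x}_{\ell,1}$ is two-signed. Take $\Lambda$, $\phi$, and $t^*$ from Lemma \ref{le:crit}, so that the right-hand side of \eqref{eq:lemma} is $\phi(t^*)$. Write $M_\delta(t)=\E[e^{t\bm{s}_\delta}]$ and $q_\delta=\Prob[\bm{s}_\delta\leq0]$, and let $\Lambda_\ell$ be the LMGF of $\bm{x}_{\ell,1}$.

We first find the growth of $M_\delta(t)$ for fixed $t\leq0$. Let $\bm{z}_m=\sum_{\ell\in\cK}|\bm{x}_{\ell,m+1}|$. By convexity, the exponential of each partial sum of $t\bm{s}_\delta$ is at most the integrable variable $\sum_m\delta(1-\delta)^me^{|t|\bm{z}_m/\delta}$. Hence $M_\delta(t)$ is finite and factors over the independent terms. With $n=\lfloor u/\delta\rfloor$, we get
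\begin{align}
\delta\log M_\delta(t)&=\sum_{\ell\in\cK}\delta\sum_{m=0}^\infty\Lambda_\ell\big((1-\delta)^mw_{\ell,m}t\big)\nonumber\\
&=\sum_{\ell\in\cK}\int_0^\infty\Lambda_\ell\big((1-\delta)^{n}w_{\ell,n}t\big)\,du.
\end{align}
For each $u>0$, the integrand tends to $\Lambda_\ell(e^{-u}w_\ell t)$ as $\delta\to0$. Its absolute value is at most a constant times $e^{-u}$, because $\Lambda_\ell(\tau)/\tau$ is bounded on $[t,0]$ and $(1-\delta)^n\leq e^{1-u}$. Dominated convergence and \eqref{eq:phi} give
\begin{equation}\label{eq:limit}
\lim_{\delta\to0}\delta\log M_\delta(t)=\sum_{\ell\in\cK}\phi_\ell(w_\ell t)=\phi(t).
\end{equation}

We now compare $q_\delta$ with $M_\delta$. Since $t^*\leq0$, we have $q_\delta\leq M_\delta(t^*)$, and so $\limsup_{\delta\to0}\delta\log q_\delta\leq\phi(t^*)$. For the other direction, fix $t<t^*$ and $r>1$. Using $e^{t\bm{s}_\delta}\leq e^{t^*\bm{s}_\delta}$ on $\{\bm{s}_\delta>0\}$ and H\"older's inequality on $\{\bm{s}_\delta\leq0\}$, we obtain
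\begin{equation}\label{eq:holder}
M_\delta(t)\leq M_\delta(t^*)+M_\delta(rt)^{1/r}\,q_\delta^{1-1/r}.
\end{equation}
Because $\phi(t^*)<\phi(t)$, \eqref{eq:limit} shows that $M_\delta(t^*)\leq M_\delta(t)/2$ for small $\delta$. Then $q_\delta^{r-1}\geq2^{-r}M_\delta(t)^r/M_\delta(rt)$, whence
\begin{equation}
\liminf_{\delta\to0}\delta\log q_\delta\geq\phi(t)-\frac{\phi(rt)-\phi(t)}{r-1}.
\end{equation}
As $r\downarrow1$, the right-hand side tends to $\phi(t)-t\phi'(t)=\phi(t)-\Lambda(t)$. As $t\uparrow t^*$, this tends to $\phi(t^*)$, since $\Lambda(t^*)=0$.
\end{proof}

\section{Proof of Theorem \ref{th:exp}}\label{app:exp}
For part i), fix $\ell$ and let $b_m=\delta(1-\delta)^m[A^{m+1}]_{\ell k}$. Then $\sum_mb_m\leq1$ and $\sum_mb_m^2\leq\delta$. Also $\sum_mb_m\to\pi_\ell$ by \eqref{eq:PF}, since the numbers $\delta(1-\delta)^m$ sum to one and each tends to zero. Split $\bm{x}_{\ell,m+1}$ according to whether its absolute value exceeds a level $B$, and center both parts. Estimating the bounded part through its variance gives
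\begin{multline}
\E\Big|\sum_{m=0}^\infty b_m(\bm{x}_{\ell,m+1}-d_\ell)\Big|\\
\leq B\sqrt{\delta}+2\,\E\big[|\bm{x}_{\ell,1}|\,\mathbf{1}_{\{|\bm{x}_{\ell,1}|>B\}}\big].
\end{multline}
Let $\delta\to0$ and then $B\to\infty$. The $\ell$-th term of \eqref{eq:steady} therefore converges in mean to $\pi_\ell d_\ell$, and summing over $\ell$ proves i).

For part ii), let $\pi\in\Pi$. By Jensen's inequality, the LMGF of $\sum_\ell\pi_\ell\bm{x}_{\ell,1}$ is at least $\tau\,{\sf m_{ave}}(\pi,\theta)>0$ at every $\tau>0$. The sum in \eqref{eq:Phi} is thus positive for $t>0$, while it vanishes at $t=0$. Hence
\begin{equation}\label{eq:halfline}
\Phi(\pi,\theta)=-\min_{t\leq0}\sum_{\ell=1}^N\phi_\ell(\pi_\ell t;\theta),
\end{equation}
where the minimum exists by Lemma \ref{le:crit}. Lemma \ref{le:exp} with $\cK=\cN$ and $w_{\ell,m}=[A^{m+1}]_{\ell k}$ shows that this is the exponent of $\Prob[\widetilde{\bm{\lambda}}_k(\theta)\leq0]$. Since $p_k$ lies between the largest of these finitely many probabilities and their sum, its exponent is $\Phi(\pi)$. \qed

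\section{Proof of Theorem \ref{th:bound}}\label{app:bound}
Let $\bm{y}_k=\sum_{m\geq0}(1-\delta)^m\bm{x}_{k,m+1}$. These variables are independent. The sum $\sum_k\pi_k\bm{y}_k$ is nonpositive if every $\bm{y}_k$ is, and only if some $\bm{y}_k$ is. Therefore
\begin{equation}
\prod_{k=1}^N\Prob[\bm{y}_k\leq0]\leq\Prob\Big[\sum_{k=1}^N\pi_k\bm{y}_k\leq0\Big]\leq\sum_{k=1}^N\Prob[\bm{y}_k\leq0].
\end{equation}
The outer terms have exponents $\Phi_\Sigma^\nc(\theta)$ and $\min_k\Phi_k^\nc(\theta)$, respectively. By \eqref{eq:halfline} and Lemma \ref{le:exp} with $w_{k,m}=\pi_k$, the middle term has exponent $\Phi(\pi,\theta)$. This proves \eqref{eq:bound}, and minimizing over $\theta$ gives \eqref{eq:bound2}. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}
Uninformative agents have $\phi_k\equiv0$. Hence \eqref{eq:nc} and \eqref{eq:halfline} give, for every $\theta\neq\theta_1$,
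\begin{multline}\label{eq:gap}
\Phi_\Sigma^\nc(\theta)-\Phi(\pi,\theta)\\
=\min_{t\leq0}\sum_{k\notin\cN^U(\theta)}\Big[\phi_k(\pi_kt;\theta)-\phi_k\big(t_k^\nc(\theta);\theta\big)\Big].
\end{multline}
By Lemma \ref{le:crit}, the $k$-th bracket is nonnegative and vanishes exactly when $\pi_kt=t_k^\nc(\theta)$. Since $\Phi(\pi)\leq\Phi(\pi,\theta^\dagger)$, it follows that $\Phi(\pi)=\Phi_\Sigma^\nc(\theta^\dagger)$ if and only if $\pi\in\Pi_1$ and there is $t\leq0$ with
\begin{equation}\label{eq:ray}
\pi_kt=t_k^\nc(\theta^\dagger),\quad\forall k\notin\cN^U(\theta^\dagger).
\end{equation}
By \eqref{eq:feasible}, some agent is informative, so any such $t$ is negative.

If $\cN^C(\theta^\dagger)=\emptyset$, then \eqref{eq:ray} is the condition $\pi\in\Pi_2$, with $\alpha=-1/t$. This proves i).

If $\cN^C(\theta^\dagger)\neq\emptyset$, then \eqref{eq:ray} fails, because a conflicting agent has critical value $0$. Thus $\Phi(\pi)<\Phi_\Sigma^\nc(\theta^\dagger)$. For $\pi\in\Pi_1\cap\Pi_2(\epsilon)$, evaluate the sum in \eqref{eq:gap} at $\theta=\theta^\dagger$ and $t=-1/\alpha$. The brackets of the informative agents vanish, and those of the conflicting agents add up to at most $\epsilon$ by \eqref{eq:teps}. Therefore $\Phi(\pi)=\Phi(\pi,\theta^\dagger)\geq\Phi_\Sigma^\nc(\theta^\dagger)-\epsilon$, which proves ii). \qed

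\begin{thebibliography}{13}

\bibitem{ASL}
V.~Bordignon, V.~Matta, and A.~H. Sayed, ``Adaptive social learning,'' \emph{IEEE Transactions on Information Theory}, vol.~67, no.~9, pp. 6053--6081, 2021.

\bibitem{Hu}
P.~Hu, V.~Bordignon, S.~Vlaski, and A.~H. Sayed, ``Optimal aggregation strategies for social learning over graphs,'' arXiv:2203.07065, 2022.

\bibitem{Matta1}
V.~Matta, P.~Braca, S.~Marano, and A.~H. Sayed, ``Diffusion-based adaptive distributed detection: Steady-state performance in the slow adaptation regime,'' \emph{IEEE Transactions on Information Theory}, vol.~62, no.~8, pp. 4710--4732, 2016.

\bibitem{Matta2}
V.~Matta, P.~Braca, S.~Marano, and A.~H. Sayed, ``Distributed detection over adaptive networks: Refined asymptotics and the role of connectivity,'' \emph{IEEE Transactions on Signal and Information Processing over Networks}, vol.~2, no.~4, pp. 442--460, 2016.

\bibitem{Book}
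V.~Matta, V.~Bordignon, and A.~H. Sayed, \emph{Social Learning: Opinion Formation and Decision-Making over Graphs}. Now Publishers, 2025.

\bibitem{HuKayaalp}
P.~Hu, M.~Kayaalp, and A.~H. Sayed, ``Optimal combination policies for error exponent maximization in social learning,'' in \emph{Proc. IEEE ICASSP}, 2025.

\bibitem{Book72}
S.~A. Book, ``Large deviation probabilities for weighted sums,'' \emph{Annals of Mathematical Statistics}, vol.~43, no.~4, pp. 1221--1234, 1972.

\bibitem{Kiesel}
R.~Kiesel and U.~Stadtm\"uller, ``A large deviation principle for weighted sums of independent identically distributed random variables,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~251, no.~2, pp. 929--939, 2000.

\bibitem{Chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Annals of Mathematical Statistics}, vol.~23, no.~4, pp. 493--507, 1952.

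\bibitem{PZ}
R.~E. A.~C. Paley and A.~Zygmund, ``On some series of functions (3),'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~28, no.~2, pp. 190--205, 1932.

\bibitem{ZhangZhou}
A.~R. Zhang and Y.~Zhou, ``On the non-asymptotic and sharp lower tail bounds of random variables,'' arXiv:1810.09006, 2018.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

\bibitem{Horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\end{thebibliography}
\end{document}
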